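\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\hf}{\tfrac12}
\allowdisplaybreaks[1]

\begin{document}
\title{When Do the Two Directions of the Gaussian Two-way Two-relay Channel Interfere at High Power?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two users exchange messages over the full-duplex Gaussian line $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$. The cut-set bound is a rectangle, in which each rate is limited by the weakest link of its own direction. Song, Devroye, Shao and Ngo asked whether rates of this decoupled form are achievable. We let the users adapt their inputs to what they have received, and prove a dichotomy. For fixed ratios between the link SNRs and all sufficiently large powers, the capacity region equals the rectangle if and only if no relay is at the receiving end of a weakest link of both directions. The converse holds for any number of relays. If the two links entering a relay have SNR at least $20$, they cannot both operate at capacity, however strong the other links are. The loss is at least an inverse polynomial in the relay's outgoing SNRs. This is a two-way counterpart of the solution of Cover's relay problem. In the coding scheme, a relay carries the excess rate of the faster direction in the offset of its codebook, and the faster user cancels this offset over the air. When the two directions have the same weakest SNR, the dichotomy holds for any number of relays, with or without adaptation.
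\end{abstract}

\section{Introduction}
\label{sec:intro}

A line of Gaussian links carries one-way traffic at the capacity of its weakest link, since each relay can decode the message. With two-way traffic, a relay hears both neighbors at once and in general cannot decode either of them. Lattice codes let it decode a sum instead, and this brings both rates close to their one-way limits. We ask when both limits can be met exactly.

{\bf Past work.} For one relay and equal SNRs $S$, Wilson, Narayanan, Pfister and Sprintson \cite{wilson} achieve $\hf\log(\hf+S)$ in each direction. They also record a conjecture that $\hf\log(1+S)$ is achievable. Nam, Chung and Lee \cite{nam} come within half a bit of the cut-set bound for arbitrary SNRs. Zhu and Gastpar \cite{zhu1,zhu2} add scaling parameters to compute-and-forward \cite{nazer}, which lets one of the two uplinks run at its full capacity.

Forwarding sums along a line of relays appears in \cite{zhang}, and noisy network coding \cite{lim} gives a gap that grows with the number of nodes. The closest work is that of Song, Devroye, Shao and Ngo \cite{song}. Their Re-distribution Transform achieves the symmetric capacity of the Two-way Two-relay Channel to within $\hf\log_2 3$ bit. In their region every link constrains both rates. They ask whether each rate can instead be constrained only by the links of its own direction, so that the directions do not interfere. The capacity comparisons in these works are all made against the cut-set bound.

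Our converse is related to a question of Cover \cite{cover} on the one-way relay channel: can a relay link of finite capacity be as good as one of infinite capacity? Wu, Barnes and \"Ozg\"ur \cite{wu} showed that in the symmetric Gaussian case it cannot. In a two-way line the relay may decode a sum of structured codewords, and its output feeds back into both of its inputs. We use a different argument.

{\bf Contributions.} We prove the following.
\begin{itemize}
\item {\it A converse for arbitrarily strong outgoing links} (Theorem \ref{thm:converse}). Two links of SNR at least $20$ that enter the same relay cannot both operate at capacity. Nothing is assumed about the code, the number of relays or the other SNRs.
\item {\it An asymmetric scheme for two relays} (Theorem \ref{thm:achieve}). Each relay imposes only the computation constraint of \cite{zhu1} that it would impose if it were the only relay. The user with the larger rate adapts its input to messages that it has decoded. The code definition in \cite{song} does not allow this, although the users there receive the same signals.
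\item {\it A dichotomy} (Theorem \ref{thm:main}). With two relays and adaptive users, the cut-set rectangle is the capacity region if every relay has a small explicit margin on one incoming link. For fixed SNR ratios and large power, this condition and the converse cover all cases. Theorem \ref{thm:many} extends the dichotomy to any number of relays, with or without adaptation, when the weakest SNRs of the two directions agree.
\end{itemize}

{\bf Outline.} Section \ref{sec:prelim} gives notation, the codebooks and two entropy lemmas. Section \ref{sec:model} gives the model. The converse is proved in Section \ref{sec:converse}. Section \ref{sec:two} contains the scheme and the dichotomy, and Section \ref{sec:many} treats longer lines. Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries on codebooks and entropy}
\label{sec:prelim}

\subsection{Notation}

Logarithms are natural and $C(x)=\hf\log(1+x)$. For random vectors $U,V\in\mathbb R^n$ we write $U^t=(U_1,\dots,U_t)$,
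\[
\langle U,V\rangle=\tfrac1n\Ex[U^TV],\qquad \|U\|^2=\langle U,U\rangle .
\]
We let $h$ be differential entropy minus $\hf\log(2\pi e)$ per real coordinate, so a standard Gaussian vector has $h=0$. We put $H=h/n$, and $I$ denotes mutual information divided by $n$. Thus $H(U\,|\,\cdot\,)\le\log\|U\|$. Relative entropy is denoted by $D$. The causally conditioned entropy \cite{kramer} is
\[
H(U\,\|\,F,\Theta)=\frac1n\sum_{t=1}^n h(U_t\,|\,U^{t-1},F^t,\Theta),
\]
where $\Theta$, if present, is given in full at every time.

\subsection{Codebooks}

We use the one-generator construction of \cite{song}, but draw the generator from a continuous torus and shape by a ball. Let $\cB\subset\mathbb R^n$ be the ball of radius $\sqrt n$ about the origin. Fix a rate $r>0$, a scale $\rho>0$ and a period $\gamma>2\rho\sqrt n$. Regard $\rho\cB$ as a subset of the torus $\mathbb T=\mathbb R^n/\gamma\mathbb Z^n$, and put $L=\lceil e^{nr}\gamma^n/\vol(\rho\cB)\rceil$. A {\it generator} $g\in\mathbb T$ and an {\it offset} $d\in\mathbb T$ define the codebook and its codewords
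\[
\cC=\{v\in\{1,\dots,L\}: d+vg\in\rho\cB\},\qquad X(v)=(d+vg)/\rho\in\cB .
\]
A node whose codebook is empty uses $v=1$ and sends zero.

For $S,S'>0$, let $\cA(S,S')$ be the set of pairs $(r,r')$ for which some $\beta,\beta'>0$ satisfy
\begin{equation}
r<\hf\log\frac{\beta^2S}{\nu},\qquad r'<\hf\log\frac{\beta'^2S'}{\nu},\qquad
\nu=1+(\beta-1)^2S+(\beta'-1)^2S' .
\label{eq:A}
\end{equation}
This open set is the computation region of \cite{zhu1} for the sum of two codewords. The next lemma follows by averaging, in the manner of \cite{loeliger}.

\begin{lemma}
\label{lem:code}
Let $\cC,\cC'$ have parameters $(r,\rho,d)$ and $(r',\rho',d')$, a common period and a common generator $g$. Let $g,d,d'$ be independent and uniform on $\mathbb T$. Draw $v\in\cC$ and $v'\in\cC'$ uniformly and independently, and let $Z$ be an independent standard Gaussian vector. Fix $\epsilon>0$. The following hold with probability tending to one as $n\to\infty$.
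\begin{enumerate}
\item[(a)] $|\cC|\ge e^{nr}/2$.
\item[(b)] Let $Y=\sqrt S X(v)+Z$, and let $\cD(Y)$ be the ball with center $\sqrt S\,Y/(1+S)$ and radius $e^{\epsilon}\sqrt{n/(1+S)}$. Then $\cD(Y)$ contains $X(v)$ and at most $e^{n(r-C(S)+2\epsilon)}$ other codewords of $\cC$.
\item[(c)] If \eqref{eq:A} holds and $\rho/\rho'=\beta\sqrt S/(\beta'\sqrt{S'})$, a decoder that knows $g$ and $d+d'$ recovers $v+v'$ from $Y=\sqrt S X(v)+\sqrt{S'}X'(v')+Z$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The points $d+vg$, $1\le v\le L$, are uniform and pairwise independent. So $|\cC|$ has mean $\mu=L\,\vol(\rho\cB)/\gamma^n\in[e^{nr},2e^{nr}]$ and variance at most $\mu$. By Chebyshev's inequality $|\cC|\ge\mu/2$ with probability tending to one, which gives (a).

Consider a second law, under which $g\in\mathbb T$, $v\in\{1,\dots,L\}$ and $X\in\cB$ are independent and uniform, and $d=\rho X-vg$. On the event $|\cC|\ge\mu/2$, the true law has density $\mu/|\cC|\le2$ with respect to it. It therefore suffices to prove (b) and (c) under the second law, used for both codebooks. Under that law $kg$ is uniform and independent of $(X,X',Z)$ for every integer $k\ne0$.

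In (b), $X\in\cD(Y)$ by the law of large numbers. The expected number of other codewords in $\cD(Y)$ is at most
\begin{equation}
L\,\vol(\rho\cD(Y))/\gamma^n\le 2e^{n(r-C(S)+\epsilon)},
\label{eq:count}
\end{equation}
and Markov's inequality applies.

In (c), put $a=\rho/(\beta\sqrt S)=\rho'/(\beta'\sqrt{S'})$. On the torus,
\[
aY-(d+d')-(v+v')g=a\big[(1-\beta)\sqrt S X+(1-\beta')\sqrt{S'}X'+Z\big].
\]
For any $\epsilon'>0$, the right side lies in $ae^{\epsilon'}\sqrt\nu\,\cB$ with probability tending to one. The decoder applies this test to each integer in $[2,L+L']$ in place of $v+v'$. The expected number of wrong integers that pass is at most
\[
2e^{n(r+\epsilon')}\Big(\frac{\nu}{\beta^2S}\Big)^{n/2}+2e^{n(r'+\epsilon')}\Big(\frac{\nu}{\beta'^2S'}\Big)^{n/2},
\]
which tends to zero for small $\epsilon'$.
\end{IEEEproof}

\subsection{Technical lemmas}

All random vectors below have finite second moments. The first lemma says that a vector of large conditional entropy correlates with a Gaussian vector that is independent of the conditioning. Its proof is the triangular transport argument of \cite{talagrand,rioul}.

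\begin{lemma}
\label{lem:transport}
Let $U=U^\circ+\sigma N$, where $\sigma>0$ and $N$ is standard Gaussian and independent of $(U^\circ,\Omega)$. There is a standard Gaussian vector $G$, a function of $(U,\Omega)$ and independent of $\Omega$, with $\langle U,G\rangle\ge e^{H(U|\Omega)}$.
\end{lemma}
\begin{IEEEproof}
Given $(U^{t-1},\Omega)$, the variable $U_t$ has a smooth positive density. Obtain $G_t$ by applying to $U_t$ its conditional distribution function and then the Gaussian quantile function. Then $G$ is standard Gaussian and independent of $\Omega$. Also $U_t=\tau_t(G^t,\Omega)$, where $\tau_t$ is smooth and increasing in $G_t$, with derivative $\tau_t'$. A change of variables gives $h(U_t|U^{t-1},\Omega)=\Ex\log\tau_t'$. Gaussian integration by parts gives $\Ex[U_tG_t]=\Ex\tau_t'$. Average over $t$ and apply Jensen's inequality.
\end{IEEEproof}

Now let $(Y,F)$, $N$ and $G$ be independent, with $N$ and $G$ standard Gaussian. For $K>0$ put $T_K=Y+\sqrt K N$. Let $\Phi_K$ be minus the logarithm of the density of $T_K$ given $F$, and set
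\begin{equation}
f(K)=H(T_K|F),\qquad J(K)=\|\nabla\Phi_K(T_K)\|^2 .
\label{eq:fJ}
\end{equation}
We use two classical identities \cite{blachman}. The first is de Bruijn's identity $f'=J/2$. The second is
\[
\nabla\Phi_{K+b^2}(T_K\pm bG)=\Ex[\nabla\Phi_K(T_K)\,|\,T_K\pm bG,F].
\]
It shows that $J$ is nonincreasing, and that
\begin{equation}
\|\nabla\Phi_{K+b^2}(T_K\pm bG)-\nabla\Phi_K(T_K)\|^2=J(K)-J(K+b^2).
\label{eq:score}
\end{equation}
The next lemma compares entropies through the regularity of a smoothed log-density, as in \cite{polyanskiy}. Averaging two opposite shifts cancels the leading error term.

\begin{lemma}
\label{lem:shift}
For $b>0$ and any random vector $E$, which may depend on all the other variables,
\[
\frac12\sum_{\pm}H\big(T_K\pm(bG+E)\,\big|\,F\big)\le f(K)+\frac{b^2J(K)}2+\|E\|\sqrt{J(K)-J(K+b^2)}+\frac{\|E\|^2}{2K}.
\]
\end{lemma}
\begin{IEEEproof}
Write $\Phi=\Phi_{K+b^2}$. Its Hessian is $(K+b^2)^{-1}$ times the identity, minus a positive multiple of a conditional covariance matrix. So its eigenvalues are at most $1/K$. Both $T_K+bG$ and $T_K-bG$ have conditional density $e^{-\Phi}$. Bound entropy by cross-entropy against this density, and expand $\Phi$ about $T_K\pm bG$:
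\[
H\big(T_K\pm(bG+E)\,\big|\,F\big)\le f(K+b^2)\pm\langle\nabla\Phi(T_K\pm bG),E\rangle+\frac{\|E\|^2}{2K}.
\]
Average over the two signs. By \eqref{eq:score}, the two gradients differ by at most $2\sqrt{J(K)-J(K+b^2)}$ in norm. Finally, $f(K+b^2)\le f(K)+b^2J(K)/2$.
\end{IEEEproof}

\section{Channel Model}
\label{sec:model}

Nodes $1,\dots,m$ are full-duplex and lie on a line, with $m\ge3$. Nodes $1$ and $m$ are the users and the others are relays. At time $t$, Node $j$ receives
\[
Y_{j,t}=\sqrt{S_{j-1,j}}\,X_{j-1,t}+\sqrt{S_{j+1,j}}\,X_{j+1,t}+Z_{j,t},
\]
where the terms of absent nodes are dropped. The SNRs $S_{j,k}$ are positive and finite, the noises are independent standard Gaussians, and $\|X_j\|^2\le1$. For $m=4$ this is the channel of \cite{song} after scaling, with $S_{j,k}=P_j/N_k$.

Node $1$ sends a message $W_a$ of rate $R_a$ to Node $m$, and Node $m$ sends a message $W_b$ of rate $R_b$ to Node $1$. The messages are independent and uniform. A relay's input $X_{j,t}$ is a function of $Y_j^{t-1}$. A user's input is a function of its message and its past outputs. A code is {\it non-adaptive} if each user's input depends on its message alone, as in \cite{song}. Each user decodes from its outputs and its own message. The capacity region is the closure of the set of rate pairs achievable with vanishing average error probability.

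The weakest SNRs of the two directions are
\[
S_a=\min_j S_{j,j+1},\qquad S_b=\min_j S_{j+1,j}.
\]
By the cut-set bound, the capacity region lies in the {\it cut-set rectangle} $[0,C(S_a)]\times[0,C(S_b)]$. We call relay $j$ a {\it double bottleneck} if $S_{j-1,j}=S_a$ and $S_{j+1,j}=S_b$. We say that it {\it has a margin} if
\begin{equation}
\max\Big(\frac{S_{j-1,j}}{S_a},\frac{S_{j+1,j}}{S_b}\Big)\ge\Big(1+\frac1{S_a}\Big)\Big(1+\frac1{S_b}\Big).
\label{eq:margin}
\end{equation}

\section{Two Links Entering the Same Relay}
\label{sec:converse}

Fix a relay $j$. Write $P_a=S_{j-1,j}$ and $P_b=S_{j+1,j}$ for its incoming SNRs, and $Q_a=S_{j,j+1}$ and $Q_b=S_{j,j-1}$ for its outgoing SNRs.

\begin{theorem}
\label{thm:converse}
Let $P_a,P_b\ge20$. There are $c_1,c_2>0$, depending only on $P_a$ and $P_b$, such that every pair in the capacity region satisfies
\[
R_a+R_b\le C(P_a)+C(P_b)-c_1\big[(1+Q_a)(1+Q_b)\big]^{-c_2}.
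\]
\end{theorem}

The idea is as follows. Suppose both links run at capacity. Then the relay's output tells each side everything that the relay has learned about the other. Give an observer this output and a slightly noisy copy of the relay's input, and vary the weight of the left neighbor's signal in the copy. Raising the weight makes the left side more visible, and lowering it makes the right side more visible. The observer gains information in both cases. We show that this is possible only if the relay's output resolves its input at the scale of the added noise. Outgoing links of finite capacity cannot do so at every scale.

\subsection{Reduction to one relay}

Fix a code of length $n$. Write the relay's input as $Y=A+B+Z$, with $A=\sqrt{P_a}X_{j-1}$, $B=\sqrt{P_b}X_{j+1}$ and $Z=Z_j$. Define
\begin{gather*}
F_t=\big(\sqrt{Q_b}X_{j,t}+Z_{j-1,t},\ \sqrt{Q_a}X_{j,t}+Z_{j+1,t}\big),\\
\Theta_a=(W_a,Z_1,\dots,Z_{j-2}),\qquad \Theta_b=(W_b,Z_{j+2},\dots,Z_m),\qquad \Theta=(\Theta_a,\Theta_b).
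\end{gather*}
By induction on $t$, all signals to the left of the relay up to time $t$, including $A_t$, are functions of $(\Theta_a,F^t)$. The same holds on the right with $\Theta_b$ and $B_t$. Put
\[
I_a=I(\Theta_a;F|\Theta_b),\qquad I_b=I(\Theta_b;F|\Theta_a),\qquad \varepsilon=C(P_a)+C(P_b)-I_a-I_b .
\]
By Fano's inequality, it suffices to prove that $\varepsilon\ge c_1[(1+Q_a)(1+Q_b)]^{-c_2}$ for every code. We may assume $\varepsilon\le1$ and, by symmetry, $P_a\ge P_b$. Constants implied by $O(\cdot)$ depend only on $P_a$ and $P_b$. We write
\[
u_a=1+P_a,\qquad u_b=1+P_b,\qquad u=1+P_a+P_b,\qquad M=u_au_b/u ,
\]
so that $1<M\le u_b$. The vectors $N$ and $N'$ are standard Gaussian, independent of each other and of the network.

The variables are generated in the order $F_1,Y_1,F_2,Y_2,\dots$. Each $F_t$ is a function of $Y^{t-1}$ plus fresh standard Gaussian noise, so it contributes zero to a chain rule for entropy in this order. Each $Z_t$ is independent of $(\Theta,Y^{t-1},F^t)$. Hence $\langle A,Z\rangle=\langle B,Z\rangle=0$, $H(Y,F|\Theta)=0$, and
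\begin{align}
I_a&\le H(Y,F|\Theta_b)=H(Y\|F,\Theta_b)\le C(P_a),\label{eq:Ia}\\
I_b&\le H(Y,F|\Theta_a)=H(Y\|F,\Theta_a)\le C(P_b).\label{eq:Ib}
\end{align}
In particular $I_a\ge C(P_a)-\varepsilon$ and $I_b\ge C(P_b)-\varepsilon$.

For every real $x$ we also have $H(Y\|F,\Theta_b)\le\log\|A+Z-xB\|$. Take $x=0$ and $x=\langle A,B\rangle/P_b$, and argue in the same way for $B$. This gives
\begin{equation}
\|A\|^2=P_a-O(\varepsilon),\qquad\|B\|^2=P_b-O(\varepsilon),\qquad\langle A,B\rangle=O(\sqrt\varepsilon).
\label{eq:moments}
\end{equation}
It follows that
\begin{equation}
0\le I(\Theta;Y,F)=H(Y,F)\le\log\|Y\|\le\hf\log u+O(\sqrt\varepsilon).
\label{eq:total}
\end{equation}
The outgoing SNRs enter the proof only through $H(F)\le\lambda:=C(Q_a)+C(Q_b)$, which gives
\begin{equation}
H(Y|F)\ge-\lambda .
\label{eq:finite}
\end{equation}

We need two consequences of $\varepsilon$ being small. First, a reweighted copy of $Y$ is almost unpredictable.

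\begin{lemma}
\label{lem:white}
Let $U=cA+B+Z+\sqrt K N$, with $0\le c\le2$ and $0<K\le2$. Then
\[
H(U\|F)\ge\hf\log(c^2P_a+u_b+K)-\frac{(c-1)^2}{2K}-O(\varepsilon^{1/4}).
\]
\end{lemma}
The proof is in the Appendix. Second, the relay's uncertainty about $A$ is mostly Gaussian. Set
\[
\sigma^2=\sqrt M-1,\qquad \eta^2=M-\sqrt M,\qquad \theta=P_a/u,\qquad \tilde A=A+\sigma N' .
\]

\begin{lemma}
\label{lem:gauss}
There is a standard Gaussian vector $G$, a function of $(\tilde A,Y,F)$ and independent of $(Y,F)$, such that
\[
\|\tilde A-\theta Y-\eta G\|^2\le2\sqrt M-1+O(\sqrt\varepsilon).
\]
\end{lemma}
\begin{IEEEproof}
Let $\Gamma_t=(Y^{t-1},\tilde A^{t-1},F^t)$. The chain rule gives
\[
H(Y,\tilde A,F)=\frac1n\sum_t h(\tilde A_t|\Gamma_t)+\frac1n\sum_t h(Y_t|\tilde A_t,\Gamma_t).
\]
Conditioning on $(\Theta_a,N')$ and using \eqref{eq:Ib}, the second average is at least $I_b$. Conditioning on $\Theta_b$, the first average is at least
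\[
H(Y,\tilde A,F|\Theta_b)-\frac1n\sum_t h(Y_t|\tilde A_t,\Gamma_t,\Theta_b)\ge I_a+\log\sigma-\hf\log(1+\sigma^2).
\]
Here we used \eqref{eq:Ia}, the bound $H(\tilde A|Y,F,\Theta_b)\ge\log\sigma$, and $Y_t-B_t-\tilde A_t=Z_t-\sigma N'_t$. Subtracting \eqref{eq:total},
\[
H(\tilde A|Y,F)\ge\hf\log\frac{M\sigma^2}{1+\sigma^2}-O(\sqrt\varepsilon)=\log\eta-O(\sqrt\varepsilon).
\]
Lemma \ref{lem:transport}, with $\Omega=(Y,F)$, gives $G$ with $\langle\tilde A-\theta Y,G\rangle\ge\eta-O(\sqrt\varepsilon)$. By \eqref{eq:moments},
\[
\|\tilde A-\theta Y\|^2=P_au_b/u+\sigma^2+O(\sqrt\varepsilon)\le M+\sigma^2+O(\sqrt\varepsilon).
\]
Expand the square and note that $M+\sigma^2-\eta^2=2\sqrt M-1$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:converse}}

Put $\kappa=P_a/(4u_a\sqrt M)$ and
\begin{equation}
\Delta=\frac{\kappa P_a}{2u_a}-\kappa^2\sqrt M-\frac1{4u_b}=\frac{(P_a/u_a)^2}{16\sqrt M}-\frac1{4u_b}.
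\label{eq:Delta}
\end{equation}
Then $\Delta>0$, because $4\sqrt M/u_b\le4/\sqrt{21}<(20/21)^2\le(P_a/u_a)^2$. Let $\zeta\in(0,\hf]$ be a small constant, to be chosen in terms of $P_a$ and $P_b$.

{\it Step 1: a scale that $F$ does not resolve.} Define $f$ and $J$ by \eqref{eq:fJ}. By \eqref{eq:finite}, $-\lambda\le f(K)\le O(1)$ for $0<K\le1$. The increments of $f$ along $\zeta,\zeta/2,\zeta/4,\dots$ therefore sum to at most $\lambda+O(1)$. So there is a $K_0$ with
\begin{equation}
\zeta\,2^{-(\lambda+O(1))/\zeta^2}\le K_0\le\zeta,\qquad f(K_0)-f(K_0/2)\le\zeta^2 .
\label{eq:K0}
\end{equation}
Since $f'=J/2$ is nonincreasing, $J(K_0)\le4\zeta^2/K_0$. Set $\delta=\kappa K_0$ and $b=\eta\delta$. Consider the points $K=K_0+lb^2$ for integers $0\le l<\lceil\zeta K_0/b^2\rceil$. The differences $J(K)-J(K+b^2)$ at these points sum to at most $J(K_0)$. Hence one of them satisfies
\begin{equation}
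K_0\le K\le(1+\zeta)K_0,\qquad J(K)\le\frac{4\zeta^2}{K_0},\qquad J(K)-J(K+b^2)\le\frac{4\zeta b^2}{K_0^2}.
\label{eq:K}
\end{equation}
Fix this $K$, and define
\[
T=Y+\sqrt K N,\qquad U_\pm=T\pm\delta(\tilde A-\theta T),\qquad \bar I=\hf\big[I(\Theta;F,U_+)+I(\Theta;F,U_-)\big].
\]

{\it Step 2: an upper bound on $\bar I$.} Take $G$ from Lemma \ref{lem:gauss}. Then $(Y,F)$, $N$ and $G$ are independent, and $U_\pm=T\pm(bG+E)$ with
\[
E=\delta(\tilde A-\theta T-\eta G),\qquad \|E\|^2\le\delta^2\big(2\sqrt M-1+K+O(\sqrt\varepsilon)\big).
\]
Lemma \ref{lem:shift} and \eqref{eq:K} give
\begin{align*}
\frac12\sum_\pm H(U_\pm|F)-H(T|F)
&\le\frac{2\zeta^2b^2+2\sqrt\zeta\,b\|E\|+\hf\|E\|^2}{K_0}\\
&\le K_0\Big[\kappa^2\big(\sqrt M-\hf\big)+O(\sqrt\zeta)\Big]+O(\sqrt\varepsilon).
\end{align*}
Next, $U_\pm=(1\mp\delta\theta)T\pm\delta A\pm\delta\sigma N'$. Here $A$ is a function of $(\Theta,F)$, and $N'$ is independent of $(T,\Theta,F)$. Thus
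\[
H(U_\pm|\Theta,F)\ge H(T|\Theta,F)+\log(1\mp\delta\theta).
\]
The two logarithms sum to $O(\delta^2)$. Moreover,
\[
I(\Theta;F)+H(T|F)-H(T|\Theta,F)=I(\Theta;F,T)\le I(\Theta;F,Y).
\]
Combining these facts with \eqref{eq:total},
\begin{equation}
\bar I\le\hf\log u+K_0\Big[\kappa^2\big(\sqrt M-\hf\big)+O(\sqrt\zeta)\Big]+O(\sqrt\varepsilon).
\label{eq:upper}
\end{equation}

{\it Step 3: a lower bound on $\bar I$.} Let $U$ be as in Lemma \ref{lem:white}. By the chain rule,
\begin{align}
I(\Theta;F,U)&\ge I_b+I(\Theta_a;F,U)\ge I_b+H(U\|F)-H(U\|F,\Theta_a)\nonumber\\
&\ge I_b+H(U\|F)-\hf\log(u_b+K).\label{eq:plus}
\end{align}
The last step uses $H(U\|F,\Theta_a)\le\log\|U-cA\|$. Exchanging the two sides and using $\|U-B\|$ instead,
\begin{equation}
I(\Theta;F,U)\ge I_a+H(U\|F)-\hf\log(c^2P_a+1+K).
\label{eq:minus}
\end{equation}
For small $\zeta$, the vector $U_\pm/(1\mp\delta\theta)$ has the form required in Lemma \ref{lem:white}, with parameters
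\[
c_\pm=1\pm\frac{\delta}{1\mp\delta\theta}=1\pm\delta+O(K_0^2),\qquad K_\pm=K+(c_\pm-1)^2\sigma^2=K+O(K_0^2).
\]
Apply \eqref{eq:plus} to the first of these vectors and \eqref{eq:minus} to the second. Insert Lemma \ref{lem:white} and expand the logarithms. Up to errors $O(K_0^2+\varepsilon^{1/4})$,
\begin{align*}
I(\Theta;F,U_+)&\ge\hf\log u+\frac{K+2\delta P_a}{2u}-\frac K{2u_b}-\frac{\delta^2}{2K_0},\\
I(\Theta;F,U_-)&\ge\hf\log u+\frac{K-2\delta P_a}{2u}+\frac{2\delta P_a-K}{2u_a}-\frac{\delta^2}{2K_0}.
\end{align*}
Since $P_a\ge P_b$, we have $2/u\ge1/u_a$. Averaging the two lines gives
\begin{equation}
\bar I\ge\hf\log u+K_0\Big[\frac{\kappa P_a}{2u_a}-\frac1{4u_b}-\frac{\kappa^2}2-O(\zeta)\Big]-O(\varepsilon^{1/4}).
\label{eq:lower}
\end{equation}

{\it Step 4: comparison.} By \eqref{eq:Delta}, \eqref{eq:upper} and \eqref{eq:lower},
\[
K_0\big(\Delta-O(\sqrt\zeta)\big)\le O(\varepsilon^{1/4}).
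\]
Choose $\zeta$ so that the bracket is at least $\Delta/2$. Then $\varepsilon$ is at least a constant multiple of $K_0^4$. The theorem follows from \eqref{eq:K0} and $e^{2\lambda}=(1+Q_a)(1+Q_b)$. \hfill$\blacksquare$

\begin{remark}
An inverse polynomial is the right form for the loss, although we have not optimized its exponent. With one relay and $Q_a=Q_b=Q$, amplify-and-forward achieves the rates $C(P_a/(1+u/Q))$ and $C(P_b/(1+u/Q))$. Its loss is $O(1/Q)$.
\end{remark}

\section{Two-way Two-relay Channel}
\label{sec:two}

Let $m=4$ and suppose $R_a>R_b$. The signal of Node $3$ must carry rate $R_a$ to Node $4$. It must also look like a codeword of rate $R_b$ to Node $2$, or Node $2$ may be unable to decode a sum. We let Node $3$ use a codebook of rate about $R_b$ and send the remaining information in the {\it offset} of that codebook. The offset depends on data that are three blocks old. By then Node $1$ has decoded enough to compute it, and shifts its own codebook by the opposite amount. The cancellation is the lattice pre-subtraction used for the dirty multiple-access channel \cite{philosof}.

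\begin{theorem}
\label{thm:achieve}
For $m=4$ and adaptive users, every nonnegative pair with
\[
(R_a,R_b)\in\cA(S_{1,2},S_{3,2})\cap\cA(S_{2,3},S_{4,3}),\qquad R_a<C(S_{3,4}),\qquad R_b<C(S_{2,1})
\]
is achievable.
\end{theorem}
\begin{IEEEproof}
Reversing the line if necessary, assume $R_a\ge R_b$. Put $r_1=r_2=R_a+\epsilon$ and $r_3=r_4=R_b+\epsilon$. Take $\epsilon>0$ so small that $(R_a+\epsilon,R_b+\epsilon)$ lies in both sets $\cA$, and
\[
R_a+3\epsilon<C(S_{3,4}),\qquad R_b+3\epsilon<C(S_{2,1}).
\]
We use a fixed number $\ell$ of blocks of length $n$. Messages $W_a(i)$ and $W_b(i)$ are sent for $1\le i\le\ell-4$. For other $i$ they are known constants.

{\it Codebook generation:} Node $j$ uses rate $r_j$ and scale $\rho_j$. Choose $\rho_1/\rho_3$ as Lemma \ref{lem:code}(c) requires at Node $2$, and $\rho_2/\rho_4$ as it requires at Node $3$. Use a common period. For each block draw, independently and uniformly, a generator $g$, offsets $d_0,d_2,d_4$, and an offset $d_3(s)$ for every integer $s$. Set
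\[
d_1(s)=d_0-d_3(s).
\]
Thus Nodes $2$ and $4$ have one codebook per block, and Nodes $1$ and $3$ have one for every $s$. Each codebook has a random table, which maps each integer to an independent uniform element of that codebook. All of this is known to all nodes.

{\it Encoding:} In block $i$, Node $j$ sends the codeword with index $v_j(i)$. The relays then decode
\[
s_2(i)=v_1(i)+v_3(i),\qquad s_3(i)=v_2(i)+v_4(i).
\]
Set $s_2(i)=s_3(i)=0$ for $i\le0$. The index $v_j(i)$ is read from the table of block $i$ as follows.
\[
\begin{array}{c|c|c}
\text{Node}&\text{Offset}&\text{Table argument}\\\hline
1&d_1(s_3(i-3))&W_a(i)\\
2&d_2&s_2(i-1)\\
3&d_3(s_3(i-3))&s_3(i-1)\\
4&d_4&W_b(i)
\end{array}
\]
By induction, $s_2(i)$ is a function of $W_a(k)$, $k\le i$, and $W_b(k)$, $k<i$. Similarly, $s_3(i)$ is a function of $W_a(k)$, $k<i$, and $W_b(k)$, $k\le i$. Node $1$ will decode $W_b(i)$ at the end of block $i+2$. It therefore knows $s_3(i-3)$ before block $i$ starts.

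We analyze the {\it correct run}, in which every node is given the true values of the quantities it decodes. The actual run agrees with it until the first error. So it suffices to show that each decoder succeeds on the correct run with probability tending to one.

{\it Decoding at the relays:} In each block, the offset arguments and table arguments are independent of the randomness drawn for that block. So the four offsets in use are independent and uniform, and Lemma \ref{lem:code} applies. The offsets of Nodes $1$ and $3$ sum to $d_0$, and those of Nodes $2$ and $4$ sum to $d_2+d_4$. Both sums are known to the relays, so both relays decode by part (c).

From now on, condition on the messages, the noises, the generators, and the offsets and table entries used in the correct run. We may assume that part (a) holds for every codebook in use, and that part (b) holds at Nodes $1$ and $4$ in every block. The unused table entries and the unused offsets $d_3(s)$ keep their original distribution.

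{\it Decoding at Node 1:} At the end of block $i+2$, Node $1$ knows $W_b(k)$ for $k<i$. Hence it knows $v_2(i)$, $s_3(i-2)$ and $v_1(i+1)$. For each candidate $w$ for $W_b(i)$, it computes the values that
\[
v_4(i)\to s_3(i)\to v_3(i+1)\to s_2(i+1)\to v_2(i+2)
\]
would take. It accepts $w$ if the last codeword lies in the ball $\cD$ of its output in block $i+2$.

The true message is accepted. A wrong candidate may produce the true $v_4(i)$ or the true $v_3(i+1)$. Otherwise it reaches an unused entry of the table of Node $2$. So it is accepted with probability at most
\[
2e^{-nr_4}+2e^{-nr_3}+2e^{-nr_2}\big(1+e^{n(r_2-C(S_{2,1})+2\epsilon)}\big).
\]
Multiplied by $e^{nR_b}$, this tends to zero.

{\it Decoding at Node 4:} At the end of block $i+4$, Node $4$ decodes the pair $(W_a(i),v_3(i+4))$. It starts at $i=-3$, and for $i\le0$ the message is a known constant. From earlier steps it knows $W_a(k)$ for $k<i$, hence $s_3(k)$ for $k\le i$. It also knows $v_3(k)$ for $k\le i+3$. For each candidate $w$ it computes the values that
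\[
v_1(i)\to s_2(i)\to v_2(i+1)\to s_3(i+1)\to v_3(i+2)
\]
would take. Let $s^w$ be the resulting value of $s_3(i+1)$. It accepts $(w,v)$ if two tests are passed:
\begin{enumerate}
\item the computed value of $v_3(i+2)$ equals the known one;
\item in block $i+4$, the codebook with offset $d_3(s^w)$ contains $v$, and its codeword lies in the ball $\cD$ of Node $4$'s output.
\end{enumerate}
For $i\le0$ the value $s_3(i+1)$ is known and only the second test is used.

The true pair is accepted. For the true $w$ no other $v$ is accepted, by Lemma \ref{lem:code}(b), since $r_3+2\epsilon<C(S_{3,4})$. A wrong $w$ gives $s^w=s_3(i+1)$ with probability at most $2e^{-nr_1}+2e^{-nr_2}$. Otherwise it passes the first test with probability at most $2e^{-nr_3}$. Its offset $d_3(s^w)$ is then unused, hence independent and uniform, so \eqref{eq:count} bounds the probability that some $v$ passes the second test. A wrong $w$ is therefore accepted with probability at most
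\[
2e^{-nr_1}+2e^{-nr_2}+4e^{-n(C(S_{3,4})-\epsilon)}.
\]
Multiplied by $e^{nR_a}$, this tends to zero.

All codewords lie in $\cB$, so the power constraints hold. Some fixed choice of generators, offsets and tables does at least as well as the average. The rates achieved are $\frac{\ell-4}{\ell}(R_a,R_b)$. Since the conditions of the theorem are open, taking $\ell$ large completes the proof.
\end{IEEEproof}

We can now answer the question of \cite{song} for adaptive users.

\begin{theorem}
\label{thm:main}
Let $m=4$, and let the users be adaptive.
\begin{enumerate}
\item[(i)] If every relay has a margin, the capacity region is the cut-set rectangle.
\item[(ii)] If some relay is a double bottleneck and $S_a,S_b\ge20$, the corner $(C(S_a),C(S_b))$ is not in the capacity region.
\item[(iii)] If $S_a,S_b>1$, the capacity region contains $[0,\hf\log S_a]\times[0,\hf\log S_b]$.
\item[(iv)] Let $S_{j,k}=P\,\bar S_{j,k}$ with fixed $\bar S_{j,k}>0$. For all sufficiently large $P$, the capacity region is the cut-set rectangle if and only if no relay is a double bottleneck.
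\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Consider a relay with incoming SNRs $S\ge S_a$ and $S'\ge S_b$. Suppose that $S'$ provides the margin \eqref{eq:margin}, so that $S'\ge(1+S_b)(1+1/S_a)$. Take $\beta=1+1/S$ and $\beta'=1$ in \eqref{eq:A}. Then $\nu=1+1/S$, and
\[
\beta^2S/\nu=1+S\ge1+S_a,\qquad \beta'^2S'/\nu\ge1+S_b .
\]
So $\cA(S,S')$ contains every pair with $R_a<C(S_a)$ and $R_b<C(S_b)$. The case in which $S$ provides the margin is symmetric. Theorem \ref{thm:achieve} now gives (i). The choice $\beta=\beta'=1$ gives (iii) in the same way. Part (ii) follows from Theorem \ref{thm:converse}.

For (iv), note that the left side of \eqref{eq:margin} does not depend on $P$. It equals one at a double bottleneck and exceeds one at any other relay. The right side tends to one as $P\to\infty$. So for large $P$ either (i) or (ii) applies.
\end{IEEEproof}

\begin{remark}
If each direction has a unique weakest link, these two links can be placed in nine ways. At high power the two directions do not interfere at all in seven of them. They do interfere for the pairs $(1\to2,\,3\to2)$ and $(2\to3,\,4\to3)$. Even then, part (iii) shows that the two losses are at most $C(1/S_a)$ and $C(1/S_b)$.
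\end{remark}

\section{Extension to more than two relays}
\label{sec:many}

Theorem \ref{thm:converse} holds for every $m$. When the two directions have the same weakest SNR, the scheme needs neither variable offsets nor adaptation. This case includes every reciprocal line, that is, every line with $S_{j,j+1}=S_{j+1,j}$.

\begin{theorem}
\label{thm:many}
If $S_a=S_b$, statements (i)--(iv) of Theorem \ref{thm:main} hold for every $m\ge3$, both for adaptive and for non-adaptive codes.
\end{theorem}
\begin{IEEEproof}
Suppose $0\le R<C(S_a)$ and $(R,R)\in\cA(S_{j-1,j},S_{j+1,j})$ for every relay $j$. By the proof of Theorem \ref{thm:main}, it suffices to achieve $(R,R)$ with a non-adaptive code.

In each block give every node one codebook of rate $R+\epsilon$, with a common generator, independent known offsets and random tables. Relay $j$ prescribes only the ratio $\rho_{j-1}/\rho_{j+1}$, so the scales can be chosen recursively from $\rho_1=\rho_2=1$. Each user applies its table to its current message. Relay $j$ applies its table to $v_{j-1}(i-1)+v_{j+1}(i-1)$. For small $\epsilon$ it decodes this sum by Lemma \ref{lem:code}(c).

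By induction, $v_j(k)$ depends on $W_a(i)$ only if $i\le k-j+1$. Node $m$ decodes $W_a(i)$ at the end of block $i+m-2$. For each candidate it computes
\[
v_1(i)\to v_2(i+1)\to\dots\to v_{m-1}(i+m-2).
\]
It can do so because the other summand at each step depends only on $W_b$ and on earlier messages $W_a$. It accepts the candidate if the last codeword lies in its ball $\cD$. A wrong candidate either produces the true index at some step, or ends at a different codeword chosen uniformly from the last codebook. By Lemma \ref{lem:code}(a) and (b), it is accepted with probability at most
\[
2(m-1)e^{-n(R+\epsilon)}+2e^{-n(C(S_{m-1,m})-2\epsilon)}.
\]
For small $\epsilon$ this is $o(e^{-nR})$. Node $1$ decodes in the same way. The $m-2$ final blocks carry no new messages, and their cost vanishes as the number of blocks grows.
\end{IEEEproof}

For example, take a reciprocal line of any length whose weakest hop has SNR $S$. Its capacity region is $[0,C(S)]^2$ if, of every two adjacent hops, one has SNR at least $S+2+1/S$. The region is strictly smaller if two adjacent hops both have SNR $S$ and $S\ge20$.

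\section{Conclusion}
\label{sec:conclusion}

For the Gaussian Two-way Two-relay Channel with adaptive users, fixed SNR ratios and large power, the two directions interfere exactly when weakest links of both enter the same relay. In that case no finite improvement of the other links removes the loss. In every other case the capacity region is the cut-set rectangle.

Several questions remain open. We do not know whether Theorem \ref{thm:converse} holds at all SNRs, or what its best exponent is. We have not determined the exact region at a double bottleneck, or in the narrow range where a relay is not a double bottleneck but fails \eqref{eq:margin}. Finally, for $S_a\ne S_b$ our scheme needs a user that adapts and is adjacent to the relay at which the offset must cancel. We do not know whether the dichotomy holds for $S_a\ne S_b$ with non-adaptive users, or with three or more relays.

\appendix[Proof of Lemma \ref{lem:white}]

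Let $\Gamma_t=(U^{t-1},F^t)$. Let $p_t$ be the density of $U_t$ given $\Gamma_t$. Let $q_t$ be the density, given $\Gamma_t$, of $cA_t$ plus an independent $\cN(0,u_b+K)$ variable. A bar denotes the average over $t$ and over the conditioning variables, so that $H(U\|F)=\overline{h(p_t)}$. We bound the entropy of $q_t$ and then compare $p_t$ with $q_t$.

{\it The entropy of $q_t$.} Put $V=A+Z$ and
\[
U'=U-B=cV+(1-c)Z+\sqrt K N .
\]
Define a reference law for $(\Theta_b,F,V,U')$ as follows. The law of $\Theta_b$ is unchanged. Each $V_t$ is $\cN(0,u_a)$ and independent of the past. The relay and its outgoing links produce $F_t$ from $V^{t-1}+B^{t-1}$ as before. Finally, $U'=cV+\sqrt K N$.

For the marginal $(\Theta_b,F,V)$, the divergence of the true law from the reference law is at most
\[
n\big[C(P_a)-H(Y\|F,\Theta_b)\big]\le n\varepsilon,
\]
by \eqref{eq:Ia} and $\|V\|^2\le u_a$. By convexity of divergence, including $U'$ adds at most $n(c-1)^2/(2K)$.

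Under the reference law, $U'_t$ is $\cN(0,c^2u_a+K)$ and independent of $(U'^{\,t-1},F^t,\Theta_b)$. These variables determine $\Gamma_t$. Discard $V$, apply the chain rule, and use convexity again:
\[
\overline{D\big(P_{U'_t|\Gamma_t}\,\big\|\,\cN(0,c^2u_a+K)\big)}\le\frac{(c-1)^2}{2K}+\varepsilon .
\]
Now $U'_t=cA_t+Z_t+\sqrt K N_t$, and the two noise terms are independent of $(A_t,\Gamma_t)$. So $q_t$ is the convolution of $P_{U'_t|\Gamma_t}$ with $\cN(0,P_b)$. By data processing, the same bound holds for the divergence of $q_t$ from $\cN(0,c^2u_a+K+P_b)$. The averaged cross-entropy against a centered Gaussian is smallest when its variance equals the averaged second moment, which is $c^2\|A\|^2+u_b+K$. With \eqref{eq:moments}, this gives
\begin{equation}
\overline{h(q_t)}\ge\hf\log(c^2P_a+u_b+K)-\frac{(c-1)^2}{2K}-O(\varepsilon).
\label{eq:q}
\end{equation}

{\it Closeness of $p_t$ and $q_t$.} The variables $\Xi_t=(\Theta_a,Y^{t-1},F^t,N^{t-1})$ determine $A_t$ and $\Gamma_t$. By \eqref{eq:Ib} and $\|B+Z\|^2\le u_b$,
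\[
\overline{D\big(P_{B_t+Z_t|\Xi_t}\,\big\|\,\cN(0,u_b)\big)}\le\varepsilon .
\]
Add $cA_t+\sqrt K N_t$ and average over $\Xi_t$ given $\Gamma_t$. This yields $\overline{D(p_t\|q_t)}\le\varepsilon$. By Pinsker's inequality, the averaged total variation distance between $p_t$ and $q_t$ is at most $\sqrt\varepsilon$.

{\it Comparison of the entropies.} Let $\psi_t=-\log q_t$. It is nonnegative, since $q_t\le1/\sqrt{2\pi}$. With $\omega(x)=e^{-|x|}/2$ we have
\[
\psi_t(x)=\log\frac{\omega(x)}{q_t(x)}+|x|+\log2 .
\]
Under $q_t$, the first term exceeds $y>0$ with probability at most $e^{-y}$. The second term has averaged second moment $O(1)$. Hence $\overline{\Ex_{q_t}\psi_t^2}=O(1)$, uniformly in $c$ and $K$. For any $\tau>0$,
\[
\overline{\Ex_{p_t}\psi_t}\ge\overline{\Ex_{p_t}\min(\psi_t,\tau)}\ge\overline{\Ex_{q_t}\min(\psi_t,\tau)}-\tau\sqrt\varepsilon\ge\overline{\Ex_{q_t}\psi_t}-\frac{O(1)}\tau-\tau\sqrt\varepsilon .
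\]
Optimizing over $\tau$ makes the error $O(\varepsilon^{1/4})$. Since
\[
h(p_t)-h(q_t)=\Ex_{p_t}\psi_t-\Ex_{q_t}\psi_t-D(p_t\|q_t),
\]
we obtain $\overline{h(p_t)}\ge\overline{h(q_t)}-O(\varepsilon^{1/4})$. Together with \eqref{eq:q}, this proves the lemma. \hfill$\blacksquare$

\end{document}
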